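# Locating the walkers of RWIG from their contacts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Random Walkers Induced temporal Graph (RWIG) model turns the motion of $M$ walkers on a Markov graph with $N$ states into contact graphs, in which the states are not recorded. We ask whether an observer who knows the Markov graph can nevertheless tell where the walkers are. For a random directed Markov graph of any fixed degree $d\ge2$, we prove a sharp threshold at $M^*=dN/((d-1)\tau^*\log_dN)$ walkers, where the constant $\tau^*$ does not depend on $d$. Below the threshold, even an infinitely long contact sequence does not locate a given walker. Above it, $O(\log N)$ contact graphs give the exact states of a positive fraction of the walkers. We determine the optimal fraction and show that it jumps at the threshold.

**Index Terms**—Temporal Networks, Random Walks, RWIG, Location Privacy, Phase Transition.

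## 1 INTRODUCTION

Many temporal networks [1] are records of who met whom and when. Such records omit the place of each meeting, and this omission is often regarded as a protection of privacy. However, the constraints on motion leave a trace in the contacts, because two consecutive meetings of one person must occur at places that are within reach of each other.

RWIG [2] is a natural model in which to measure this trace. Independent walkers move on a Markov graph, and two walkers are linked in the contact graph $G_k$ if they occupy the same state at time $k$. Shvydun, Almasan and Van Mieghem [3] studied the inverse problem of inferring the steady-state vector and the transition matrix $P$ from the contacts. We consider the other hidden object of RWIG, the trajectories. *If $P$ is known, how many walkers are needed before their contacts reveal their positions?* The observer is given no position of any walker at any time.

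Whitbeck et al. [4] proposed a heuristic that constructs some plausible motion from a contact trace, without aiming at the true motion. Li et al. [5] recover the relative order of objects on a line from their collisions. Benjamini et al. [6] infer properties of a graph from the return times of one walker. We know of no earlier threshold for locating random walkers from their contacts.

The closest mathematical results concern the alignment of two correlated Erdős–Rényi graphs. Ding and Du [7] and Du [8] showed that the recoverable nodes are those in sufficiently dense subgraphs, building on the theory of Anantharam and Salez [9]. We borrow this principle. In graph alignment, however, the unknown is a bijection. In RWIG, the walkers traverse the same links again and again, so a false explanation of the contacts can be spliced together from pieces of the true trajectories. Most of our work is devoted to such explanations.

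The contributions of this paper are the following:

- We compute the limit of the optimal probability of locating a walker on a random regular Markov graph (Theorem 1).
- We obtain a sharp, discontinuous transition at a constant multiple of $N/\log N$ walkers (Corollary 1). At this density, almost all states are empty and almost all walkers are isolated in each contact graph.
- We count the trajectories that reproduce an observed contact sequence (Theorem 2 and Corollary 2).

Section 2 defines the model and Section 3 states the threshold. Section 4 counts trajectories and Section 5 deduces the main theorem. Appendix A lists the symbols, and the remaining appendices contain the proofs.

## 2 RWIG ON A RANDOM MARKOV GRAPH

### 2.1 Description of the model

Fix $d\ge2$ and let $\pi_1,\dots,\pi_d$ be independent uniform permutations of the $N$ states. The Markov graph $\Gamma$ has a link with label $a$ from each state $x$ to $\pi_a(x)$. A walker chooses a uniform label at every step, so $P_{xy}=|\{a:\pi_a(x)=y\}|/d$. The walkers $w_1,\dots,w_M$ move independently in the uniform steady state, and $X_i[k]$ is the state of $w_i$ at time $k\in\mathbb Z$.

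Two walkers have an *encounter* at time $k$ if they are linked in $G_k$ but not in $G_{k-1}$. For a given pair and time, this has probability asymptotic to $(1-1/d)/N$. The natural unit of time is $T=\log_dN$, the number of steps in which a walker has $N$ possible routes. We let $N\to\infty$ with

$$\frac{dN}{(d-1)MT}\to\tau\in(0,\infty).\tag{1}$$

Thus $\tau T$ is the mean time between two encounters of a walker. "With high probability" (whp) means with probability tending to 1.

### 2.2 Performance of localization

The best probability of guessing the state of a walker from $2W+1$ contact graphs is

$$\alpha_N(W)=E\Big[\max_x\Pr\big[X_1[0]=x\mid P,G_{-W},\dots,G_W\big]\Big],$$

where $W=\infty$ is allowed. Knowing the labels of $\Gamma$ does not change $\alpha_N$, because the law of the states and contacts depends only on $P$.

**Example 1.** If $\Gamma$ is replaced by a node-transitive Markov graph, then $\alpha_N(W)=1/N$ for all $M$ and $W$, because automorphisms preserve contacts. The random graph $\Gamma$ is locally just as uninformative, since almost all states have the same tree as their neighbourhood.

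### 2.3 Dense subgraphs

Consider a multigraph in which each link $s$ has a length $\lambda(s)\ge0$. For a set $F$ of links with end nodes $V(F)$ and total length $\lambda(F)$, and for $\theta>0$, define

$$\Psi_\theta(F)=|F|-|V(F)|-\theta\lambda(F),\qquad\Psi^*_\theta=\max_F\Psi_\theta(F)\ge0.\tag{2}$$

To motivate (2), regard nodes as encounters and links as walks between them. A node has $N$ possible states, and two arbitrary states are joined on average by $N^{\lambda-1}$ walks of $\lambda T$ steps. One therefore expects $F$ to fit into $\Gamma$ by chance in $N^{-\Psi_1(F)}$ ways.

**Lemma 1.** *Consider a multigraph with $n$ nodes of degree at most 4.*

1. *For every integer $R\ge1$ there is a random set $F_R$ with $E[\Psi_\theta(F_R)]\ge\Psi_\theta^*-5n/\sqrt R$. Whether a link belongs to $F_R$ depends only on its $(R+1)$-neighbourhood and on one random number common to all links.*
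2. *Suppose that the graph is 4-regular, has $o(n)$ cycles of each fixed size, and has independent exponential lengths with mean $\tau$. Then $\Psi_1^*/n$ converges in probability to a number $\Phi(\tau)$ that depends only on $\tau$.*

The function $\Phi$ is convex and non-increasing, as a limit of maxima of non-increasing affine functions of $\tau$. With $\Phi'$ the right derivative, let

$$\rho(\tau)=-\tfrac12\Phi'(\tau),\qquad\tau^*=\sup\{\tau:\Phi(\tau)>0\}.$$

**Lemma 2.** *It holds that $0.62<\tau^*<1.15$ and that $\rho(\tau)\to1$ as $\tau\to0$. There is a constant $\rho_0>0$ such that $\rho(\tau)\ge\rho_0$ for all $\tau<\tau^*$.*

Appendix B proves Lemmas 1 and 2.

## 3 THE LOCALIZATION THRESHOLD

**Theorem 1.** *Let $d\ge2$ and assume (1). Let $\Phi$ be differentiable at $\tau$, which excludes at most countably many values. If $W/\log N\to\infty$ or $W=\infty$, then*

$$\alpha_N(W)\to\rho(\tau).$$

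**Corollary 1.** *Assume (1) and let $W$ be as in Theorem 1.*

1. *If $\tau>\tau^*$, then $\alpha_N(W)\to0$.*
2. *If $\tau<\tau^*$, then $\liminf\alpha_N(W)\ge\rho_0$.*

The first part holds because $\Phi$ vanishes near $\tau$. For the second part, the observer ignores some walkers, which raises $\tau$ to a point of differentiability below $\tau^*$.

The critical number of walkers is therefore

$$M^*=\frac{d}{(d-1)\tau^*}\cdot\frac{N}{\log_dN}.$$

The limiting success probability jumps from 0 to at least $\rho_0$ at $M^*$, and it tends to 1 as $M/M^*$ grows. The proof also shows that $O(\log N)$ contact graphs suffice to reach $\rho(\tau)-\varepsilon$ for any fixed $\varepsilon>0$.

## 4 COUNTING THE TRAJECTORIES THAT REPRODUCE A CONTACT SEQUENCE

### 4.1 The encounter graph

Fix a large constant $L$ and consider the times $0,\dots,K$ with $K=\lfloor LT\rfloor$. Constants in $O(\cdot)$ may depend on $d$, $\tau$ and $L$. In particular, $MK=O(N)$. A *configuration* lists the initial state and the $K$ labels of every walker. The true configuration $X$ is uniform among $N^{M+MK/T}$ possibilities and is independent of $\Gamma$.

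Draw each walker $w_i$ as a line with points $(i,0),\dots,(i,K)$. The *encounter graph* $H$ is obtained by gluing $(i,k)$ to $(j,k)$ whenever $w_i$ and $w_j$ have an encounter at time $k$. It is determined by the contacts.

A *leg* is a time interval of one walker, and its length $\lambda$ is its number of steps divided by $T$. Cutting every line at its encounters gives the legs that we call *segments*. A *skeleton* is a set of legs without common steps. We view it as a multigraph on the end nodes of its legs in $H$, so that (2) applies.

The maximum $\Psi_\theta^*$ over all skeletons is attained by a set of segments. Indeed, $\Psi_\theta$ does not decrease if we cut the legs at all encounters, merge the legs of each fully covered segment, and delete those of each partly covered segment.

**Lemma 3.** *Let $n$ be the number of encounters. For fixed $\zeta,\theta>0$, the following hold whp.*

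1. *$n=(L/(2\tau)+o(1))M$, and only $o(M)$ encounters occur in cliques of three or more walkers.*
2. *Every family of cycles of $H$ without common steps has $o(M)$ members.*
3. *Only $O(\zeta M)$ segments have length below $\zeta$.*
4. *$|\Psi_\theta^*/n-\Phi(\theta\tau)|\le\varepsilon_L$, where $\varepsilon_L\to0$ as $L\to\infty$.*

By part 1, any subdivision $F$ of the set of all segments satisfies

$$\Psi_1(F)=n-M-MK/T+o(M).\tag{3}$$

### 4.2 Typical configurations

Let $b=\lceil\sqrt{\log N}\rceil$ and $\omega=(\log\log N)^{1/4}$. A walker is *good* in a configuration if its trajectory repeats no state, and no $b$ consecutive links of it are consecutive links of another trajectory. A configuration is *typical* if

- no state holds more than $\log N$ walkers at one time;
- $\sum_\ell m(\ell)^2\le\omega N$, where $m(\ell)$ counts the traversals of link $\ell$;
- all but $M/\log^2N$ walkers are good.

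**Lemma 4.** *Let $B=\lceil2L\rceil+3$. Whp $X$ is typical and $\Gamma$ has the following property. If $\gamma$ and $\gamma'$ are directed paths of $K$ links without repeated states, then fewer than $B$ links of $\gamma$ end at a state of $\gamma'$ without lying on $\gamma'$. In particular, their common links form at most $B$ subpaths.*

Appendix C proves Lemmas 3 and 4.

### 4.3 Upper and lower bounds

A *rival* is a typical configuration $X'$ with the same contacts as $X$. A *block* is a time interval $[jb,(j+1)b]$ of one walker. A block of $X'$ is *copied* from $w_i$ if its links are consecutive links of the true trajectory of $w_i$, at any time. A leg is *tied* if at most $T/\omega$ of its steps lie in blocks that are contained in the leg and are not copied from any walker.

**Theorem 2.** *Fix $Q>0$. Whp the following holds, uniformly over all skeletons $F$ with at most $QM$ legs and all $C_0\subseteq C\subseteq F$. Let $C_1$ be the union of the components of $C$ that contain a cycle or a leg of $C_0$. The rivals that agree with $X$ on $C_0$, and whose set of tied legs in $F$ is $C$, have at most*

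$$N^{\Psi_1(C_1)-\Psi_1(F)+o(M)}$$

*different restrictions to $F$.*

**Lemma 5.** *Whp at least $N^{MK/T-M-n+\Psi_1^*-o(M)}$ configurations have the same contacts as $X$ and the same states at times $0$ and $K$.*

Appendix D proves both statements. Together they give the probability that RWIG, run with the correct policy, reproduces an observed sequence.

**Corollary 2.** *For every $\varepsilon>0$ and all sufficiently large $L$, whp the observed sequence satisfies*

$$\big|\log_N\Pr[G_0,\dots,G_K\mid P]+(1-\Phi(\tau))n\big|\le\varepsilon n.$$

*Proof.* By Lemma 4, whp at least half of the configurations with the observed contacts are typical. Apply Theorem 2 with $F$ the set of all segments and $C_0=\emptyset$, and sum over $C$. With (3) and Lemma 5, the logarithm lies between $\Psi_1^*-n-3M$ and $\Psi_1^*-n+M$. Lemma 3 completes the proof. ∎

## 5 RECOVERING THE POSITIONS OF THE WALKERS

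Given $\Gamma$ and $X$, a *replica* is a uniformly random configuration with the same contacts as $X$. An *anchored replica* is uniform among those that also have the same states as $X$ at times $0$ and $K$. In both cases $(\Gamma,X')$ has the law of $(\Gamma,X)$, so $X'$ is a rival whp.

**Lemma 6.** *Let $\Phi$ be differentiable at $\tau$, let $\varepsilon>0$ and let $L$ be sufficiently large. Whp an anchored replica satisfies $X_i'[k]=X_i[k]$ for at most $(\rho(\tau)+\varepsilon)MK$ pairs $(i,k)$.*

**Lemma 7.** *Let $\varepsilon>0$ and let $L$ be sufficiently large. There is a skeleton $F^*$, determined by the contacts and by independent randomness, that whp has at least $(\rho(\tau)-\varepsilon)MK$ steps. For either kind of replica, the expected number of steps of $F^*$ on which $X'$ differs from $X$ is $o(MK)$.*

Appendices E and F prove these lemmas.

*Proof of Theorem 1.* The observer can draw a replica. By Lemma 7, it is correct at some pair $(i,k)$ with probability at least $\rho-\varepsilon-o(1)$. By stationarity and the symmetry between walkers, $\alpha_N(W)\ge\rho-\varepsilon-o(1)$ whenever $W\ge K$.

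For the upper bound, reveal $\Gamma$, the graphs $G_0,\dots,G_K$ and all states at times $0$ and $K$. By the Markov property, the remaining contact graphs give no further information about $X$. Let $p_{ik}$ be the largest conditional probability of a value of $X_i[k]$, and let $q_{ik}\ge p_{ik}^2$ be the conditional probability that an anchored replica is correct at $(i,k)$. Then $\alpha_N(\infty)\le E[p_{ik}]$ for all $i$ and $k$.

Identify each step with its final point. By Lemma 6, the expected sum of all $q_{ik}$ is at most $(\rho+\varepsilon+o(1))MK$. By Lemma 7, the expected sum over $F^*$ equals the expected number of steps of $F^*$, up to $o(MK)$. Hence that number is at most $(\rho+\varepsilon+o(1))MK$, and the expected sum outside $F^*$ is at most $(2\varepsilon+o(1))MK$. Bound $p_{ik}$ by 1 on $F^*$ and use the Cauchy–Schwarz inequality outside $F^*$. This gives

$$\alpha_N(\infty)\le\rho+\varepsilon+\sqrt{2\varepsilon}+o(1).$$

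Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 6 DISCUSSION

On a random regular Markov graph, omitting locations from contact data prevents exact localization only when the walkers rarely meet. The deciding quantity is $1/\tau$, the mean number of encounters of a walker in $\log_dN$ steps. Fewer than $0.86$ encounters make localization impossible, whereas more than $1.62$ expose a positive fraction of all positions. The transition between these regimes occurs at a single point.

Several questions remain open. First, $\tau^*$ is characterized by Lemma 1, but we have only bounded its numerical value. Second, our observer samples from all configurations that fit the contacts, and we do not know a polynomial-time method. Finally, the proofs use the permutation model. Undirected Markov graphs and spatial maps require further work.

## APPENDIX A: SYMBOLS

| Symbol | Meaning |
|---|---|
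| $\Gamma$, $N$, $d$ | Markov graph, its number of states and its degree |
| $M$, $n$ | numbers of walkers and of encounters |
| $T$, $K$ | $\log_dN$ and $\lfloor LT\rfloor$ |
| $\tau$ | mean time between encounters, in units of $T$ |
| $b$, $\omega$ | $\lceil\sqrt{\log N}\rceil$ and $(\log\log N)^{1/4}$ |
| $H$ | encounter graph |
| $\lambda(F)$ | number of steps of the skeleton $F$, divided by $T$ |
| $X$, $X'$ | true configuration, and a rival or replica |
| $x_+$ | $\max(x,0)$ |

## APPENDIX B: THE FUNCTION $\Phi$

### B.1 Proof of Lemma 1

Related optimization problems are known to be locally approximable [9], [10]. We give a direct argument. Let $c_s$ be $(1-\theta\lambda(s))_+$ rounded down to a multiple of $1/R$, and consider the concave function

$$f(y)=\sum_{s=uv}c_s\min(y_u,y_v)-\sum_vy_v,\qquad y\in[0,1]^n.$$

For a node set $S$, let $F(S)$ consist of the links inside $S$ with $c_s>0$. Then $f(1_S)\le\Psi_\theta(F(S))$ and $\max_Sf(1_S)\ge\Psi_\theta^*-2n/R$. Moreover, $f(y)=E[f(1_{\{y>U\}})]$ for $U$ uniform on $[0,1]$.

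A supergradient of $f$ is obtained by giving each $c_s$ to the end of $s$ with the smaller $y$, splitting it equally in a tie, and subtracting 1 at each node. Its norm is at most $3\sqrt n$. Run projected supergradient ascent from $y=0$ with step size $1/(3\sqrt R)$, and let $\bar y$ average the first $R$ iterates. The standard error bound [11, Theorem 3.2] is the diameter of the domain times the bound on the supergradient, divided by $\sqrt R$. Hence

$$\Psi_\theta^*-5n/\sqrt R\le f(\bar y)\le\Psi_\theta^*.\tag{4}$$

Each iteration looks one link further, so $F_R=F(\{\bar y>U\})$ proves part 1. Furthermore, $f(\bar y)$ is a sum over the nodes of a bounded function of their $(R+1)$-neighbourhoods with the rounded weights. Under the assumptions of part 2, $f(\bar y)/n$ converges by the law of large numbers. Letting $R\to\infty$ in (4) proves part 2. ∎

### B.2 Proof of Lemma 2

*Bounds on $\tau^*$.* Let $\lambda$ be exponential with mean $\tau$, and let

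$$g=E[(1-\lambda)_+]=1-\tau(1-e^{-1/\tau}).$$

Taking all links of length below 1 gives $\Phi(\tau)\ge2g-1$, which is positive at $\tau=0.62$.

At $\tau=1.15$ we have $g<1/3$, and we show that $g<1/3$ implies $\Phi(\tau)=0$. We use a weighted form of the recursion in [9]. For a link $s$ directed towards a node $v$, with further links $s_1,s_2,s_3$ directed away from $v$, put $\mu_0(s)=1$ and

$$\mu_r(s)=\Big(\min\Big(1,\sum_j\mu_{r-1}(s_j)\Big)-\lambda(s)\Big)_+.$$

Suppose that $s\in F$ and that the $(r+1)$-neighbourhood of $s$ is a tree. By induction on $r$, one can delete from $F$ a subtree starting with $s$ at a loss of at most $\mu_r(s)$ in $\Psi_1$, without counting a possible gain at the tail of $s$. Indeed, either delete only $s$, at a loss of $1-\lambda(s)$, or delete $s$, the node $v$ and the subtrees of those $s_j$ that lie in $F$. Thus such a link of a smallest maximizer has $\mu_r(s)>0$.

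The function $x\mapsto E[(x-\lambda)_+]$ is convex, so it is at most $gx$ on $[0,1]$. Hence $E[\mu_r]\le(3g)^r$ and $\Pr[\mu_r>0]\le3E[\mu_{r-1}]/\tau\to0$. A smallest maximizer therefore has $o(n)$ links, and $\Phi(\tau)=0$.

*Small $\tau$.* Sharing the weight $(1-\lambda)_+$ of each link equally between its ends gives

$$1-2\tau\le\Phi(\tau)\le E\Big[\Big(1-\tfrac12\sum_{j=1}^4\min(1,\lambda_j)\Big)_+\Big]=1-2\tau+o(\tau).$$

By convexity, $\rho(\tau)\to1$.

*The jump.* Let $1/2\le\tau<\tau^*$ and use the 4-regular pairing model. For $v\le n/2$ and $1\le r\le v$, the expected number of subgraphs with $v$ nodes and $v+r$ links is at most

$$\binom nv16^v\Big(\frac{2v}{n}\Big)^{v+r}\le90^v\Big(\frac{2v}n\Big)^r.$$

Such a subgraph has total length below $r$ with probability at most $(r/\tau)^v/v!\le(6r/v)^v$. If $r\le v/1080$, the product of the two bounds is at most $2^{-v}$. If $r>v/1080$, the first bound alone is at most $2^{-v}$ when $v\le\sigma n$, for a small absolute constant $\sigma$.

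Since $\Phi(\tau)>0$, a maximizer whp has more than $\sqrt n$ nodes. By the above, it then has at least $\sigma n$ links. Whp any $\sigma n$ links have total length at least $\sigma'\tau n$, for an absolute constant $\sigma'>0$. Scaling all lengths gives $\Phi(\tau-\varepsilon)\ge\Phi(\tau)+\sigma'\varepsilon$. By convexity, $\rho\ge\sigma'/2$ on $(0,\tau^*)$. ∎

## APPENDIX C: LOCAL STRUCTURE OF THE CONTACTS

### C.1 Regular walkers

The *meeting graph* has the walkers as nodes and one link for each encounter. Consider the walkers within distance $R$ of $w_i$ in this graph. Let $\mathcal T\subseteq\Gamma$ be the union of their trajectories. Let $\mathcal T^+$ be the union of all walks of at most $T/8$ links that start in $\mathcal T$, ignoring directions. We call $w_i$ *$R$-regular* if:

- (a) these walkers induce a tree in the meeting graph, and every contact between two of them begins with an encounter and lasts at most $b$ steps;
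- (b) $\mathcal T^+$ is a tree;
- (c) for encounters $u\ne v$ and $u',v'$ among these walkers, the times satisfy $|(t_u-t_v)-(t_{u'}-t_{v'})|\le2b$ only if $u'=u$ and $v'=v$.

Taking $u'=v'$ in (c) shows that no two of these contacts overlap in time.

**Lemma 8.** *For fixed $R$, the walker $w_1$ is $R$-regular whp. Its $R$-neighbourhood, with times divided by $T$, converges to the branching process in which each walker has children at the points of a Poisson process of rate $1/\tau$ on $[0,L]$. The limits for $w_1$ and $w_2$ are independent.*

*Proof.* Consider a branching process of trajectories with a uniformly random root. For each $1\le k\le K$, a trajectory has a Poisson number of children with mean $M(1-1/d)/N$. Each child is at the state of its parent at time $k$ and arrives there by a uniformly chosen different label. Its other labels are uniform. The labels and birth times are independent of $\Gamma$.

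First draw $R+1$ generations in the infinite tree in which every node has one incoming and one outgoing link of each label. The number of trajectories is bounded in probability. The rescaled birth times converge to independent uniform variables, which gives (c). A child follows its parent for a geometric number of steps, whp fewer than $b$, and never meets it again. These common stretches are disjoint in time. Since all trajectories are paths in a tree, no other two of them intersect.

Now map the infinite tree to $\Gamma$, exposing the permutations one link at a time as in [12]. The $T/8$-neighbourhood of each trajectory has $O(K(2d)^{T/8})=O(KN^{1/4})$ links. Hence the map is whp injective on the union of these neighbourhoods, which gives (a) and (b).

Given $\Gamma$, the real trajectories are independent. The offspring intensity above is $M$ times their law, restricted to the trajectories that reach the parent's state at time $k$ by another link. A breadth-first search of the meeting graph therefore differs from the branching process only through the Poisson approximation of binomial variables, parallel links, and additional encounters between discovered trajectories. The first has total variation cost $o(1)$, and we have just excluded the other two whp. The same coupling applies to two roots. ∎

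### C.2 Proof of Lemma 3

The number of encounters of $w_1$ converges in law to a Poisson variable with mean $L/\tau$. Its mean is at most $MK(1-1/d)/N\to L/\tau$, so it is uniformly integrable. Lemma 8 then gives a law of large numbers for counts of encounters and segments with prescribed neighbourhoods. It also shows that the walkers that are not $R$-regular, or that have a contact at time 0, carry $o(M)$ encounters and segments. Parts 1 and 3 follow.

A cycle of $H$ with at most $R$ segments contains no $R$-regular walker, by (a) and (c). A family of longer cycles without common steps has $O(M/R)$ members. This proves part 2.

For part 4, delete the nodes of degree above 4, which changes $\Psi_\theta^*$ by $o(M)$. Gaps in a Poisson process are independent and exponential. Hence, as $N\to\infty$ and then $L\to\infty$, the empirical law of the $(R+1)$-neighbourhoods in $H$ tends to that of the 4-regular tree with independent exponential lengths of mean $\tau$. Now apply (4) and let $R\to\infty$. ∎

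### C.3 Proof of Lemma 4

Some state holds more than $\log N$ walkers at some time with probability at most $N(K+1)(M/N)^{\log N}=o(1)$. Exposing links one at a time shows that a trajectory repeats a state with probability $O(K^2/N)$. Steps of different walkers use independent uniform links, so

$$E\Big[\sum_\ell m(\ell)^2\Big]\le\frac{(MK)^2}{dN}+MK+O(MK^4/N)=O(N).$$

A walker fails to be good with probability at most $O(K^2/N)+MK^2/(Nd^b)=o(\log^{-2}N)$. By Markov's inequality, $X$ is typical whp.

There are at most $N^{2+2L}$ choices for the initial states and labels of $\gamma'$ and $\gamma$. Expose $\gamma'$ and then $\gamma$. Each link counted in the lemma is newly exposed and ends at a state seen before. The probability of $B$ such exposures is $O((K^2/N)^B)$, and a union bound completes the proof. ∎

## APPENDIX D: COUNTING CONFIGURATIONS

### D.1 Proof of Theorem 2

The walkers traverse most links of $\Gamma$ several times, so the legs of a rival do not impose independent constraints on $\Gamma$. We restore independence by setting aside a vanishing fraction of the walkers. Throughout, $X$ is typical and $\Gamma$ has the property in Lemma 4.

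**Step 1: private links.** Fix $F$ and a rival $X'$. Given a set $D$ of walkers, call a link of the trajectory $X_i'$ *private* if no walker outside $D$ uses it in $X$, and no walker outside $D$ other than $w_i$ uses it in $X'$. Let $D_0$ consist of the walkers that fail to be good in $X$ or in $X'$, so that $|D_0|K=o(M)$. We claim that some $D\supseteq D_0$ has the following properties.

- (i) All but $o(M)$ legs of $F$ belong to walkers outside $D$ and either are tied or contain a private link.
- (ii) Only $o(MT)$ steps lie in blocks that are copied, but not from any walker outside $D$.

Form $D$ by adding each walker to $D_0$ independently with probability $1/\omega$. By Markov's inequality, it suffices to prove (i) and (ii) in expectation.

For (ii), the blocks of $X'$ that belong to walkers outside $D_0$ are distinct paths. At most $|D_0|K$ of them are therefore copied from $D_0$. Every other copied block among them is copied from a walker that joins $D$ with probability $1/\omega$. This gives (ii).

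For (i), the walkers in $D$ carry $o(M)$ legs in expectation. Call a link *light* if $X$ and $X'$ together traverse it at most $\omega^3$ times. By typicality, at most $4N/\omega^2$ steps of $X'$ use other links. Hence all but $8N/(\omega T)=o(M)$ legs have at most $T/(2\omega)$ such steps. Let $s$ be one of these legs, not tied, of a walker $w_i\notin D_0$. It contains at least $T/(2\omega b)$ blocks that are not copied and have a light link. Choose one light link $\ell$ in each of these blocks.

Let $J(\ell)$ consist of the walkers $w_j\notin D_0$ such that $X_j$ uses $\ell$, or $j\ne i$ and $X_j'$ uses $\ell$. Then $|J(\ell)|\le\omega^3$. By Lemma 4, each of these trajectories shares at most $B$ subpaths with $X_i'$. None of the subpaths contains a chosen block, because the block is not copied and $w_i$ is good in $X'$. Each subpath therefore meets at most two chosen blocks, and each walker belongs to at most $4B$ sets $J(\ell)$.

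Discard the sets that contain $w_i$. Among the others, a greedy choice gives at least

$$\frac{T/(2\omega b)-4B}{4B\omega^3+1}=(\log N)^{1/2-o(1)}$$

links with pairwise disjoint sets $J(\ell)$. The events $J(\ell)\subseteq D$ are independent, and each has probability at least $\omega^{-\omega^3}=(\log N)^{-o(1)}$. Thus $s$ has a private link with probability $1-o(1)$, which proves (i).

**Step 2: encoding.** Fix $F$, $C$ and $C_0$ as sets of time intervals of walkers, and fix an integer $\kappa$. We count the triples $(\Gamma,X,X'|_F)$, with $X'$ as in the theorem, for which the multigraph $(V(F),C)$ has exactly $\kappa$ components without a leg of $C_0$.

Choose an extension $X'$ and a set $D$ as in Step 1. Call the $o(M)$ legs excluded in (i) *exceptional*. Delete from $\Gamma$ one private link of each non-exceptional leg in $F\setminus C$. These $|F\setminus C|-o(M)$ links are distinct. If $p_a\le QM$ links of label $a$ are deleted, the number of possibilities for what remains of $\pi_a$ is

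$$\binom N{p_a}^2(N-p_a)!=\frac{N!}{p_a!}\binom N{p_a}\le N!\,N^{-p_a}\Big(\frac{eN}{p_a}\Big)^{2p_a}\le N!\,N^{-p_a+o(M)},$$

because $N/M=O(\log N)$. The reduced graph thus has at most $(N!)^dN^{-|F\setminus C|+o(M)}$ possibilities. We record the reduced graph, the configuration $X$ and the following data.

1. The set $D$, the exceptional legs, and their initial states and labels in $X'$. This gives $N^{o(M)}$ choices.
2. The state in $X'$ of one chosen node in each component that has no leg of $C_0$, after the exceptional legs are removed from $(V(F),C)$. This gives $N^{\kappa+o(M)}$ choices.
3. A description of each non-exceptional tied leg, read from a specified end. A block copied from a walker outside $D$ is described by a time and by the rank of that walker among those outside $D$ at the current state at that time. All other steps, of which there are $o(MT)$ by (ii), are described by their labels. This gives $O(K\log N)^{MK/b}2^{QM}d^{o(MT)}=N^{o(M)}$ choices.
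4. The labels of each non-exceptional leg in $F\setminus C$, and the time of its deleted link. This gives at most $N^{\lambda(F\setminus C)+o(M)}$ choices.

These data determine the triple. The true trajectories outside $D$ avoid the deleted links, so they and their contacts can be computed. The non-exceptional tied legs also avoid the deleted links. Since $X'$ has the same contacts as $X$, we can start from $C_0$ and item 2 and follow item 3 through each component. This gives $X'$ on these legs and at both ends of every non-exceptional leg. Next, follow each leg in item 4 forwards from its start and backwards from its end. This reveals both ends of its deleted link. Hence $\Gamma$ is recovered, and then so is $X'|_F$.

**Step 3: conclusion.** Divide the count by the number of pairs $(\Gamma,X)$. On the event under consideration, the expected number of restrictions is at most

$$N^{\kappa-|F\setminus C|+\lambda(F\setminus C)+o(M)}.\tag{5}$$

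There are $\exp(O(M\log K))=N^{o(M)}$ choices of $(F,C,C_0,\kappa)$. By Markov's inequality, whp (5) bounds the actual number for all of them, after the term $o(M)$ is enlarged.

By Lemma 3, only $o(M)$ components contain a cycle. The components outside $C_1$ are trees, so

$$\kappa=|V(F)|-|V(C_1)|-|C\setminus C_1|+o(M).$$

Since $\lambda(F\setminus C)\le\lambda(F)-\lambda(C_1)$, the exponent in (5) is at most $\Psi_1(C_1)-\Psi_1(F)+o(M)$. ∎

### D.2 Proof of Lemma 5

Fix $\Gamma$. For each contact sequence, choose a set $F$ of segments that maximizes $\Psi_1$. The *record* of a configuration consists of its contacts, its states at times $0$ and $K$, and its restriction to $F$. We count the records with given values of $n$ and $\Psi_1^*$ that satisfy part 1 of Lemma 3 and have at most $M$ links in $G_0$. Both conditions hold whp.

Let $n_r$ be the number of nodes of $F$ at which exactly $r$ segments of $F$ end, in the direction of time. Then $|F|-|V(F)|=n_2-n_0+o(M)$. Specify:

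- the states at times $0$ and $K$, in $N^{2M}$ ways;
- the encounter times of each walker, the segments in $F$, the durations of all contacts, and the walkers and states of the encounters in cliques of three or more, in $N^{o(M)}$ ways;
- the labels along $F$ and the states of the $n_0$ nodes, in $N^{\lambda(F)+n_0}$ ways;
- the pairing of walkers in the encounters at which fewer than two segments of $F$ end, in at most $N^{n-n_2+o(M)}$ ways.

The record can now be reconstructed forwards in time. Where two segments of $F$ end, the states of both walkers are already known, so their pairing needs no description. Hence there are at most $N^{2M+n-\Psi_1^*+o(M)}$ such records.

There are $N^{M+MK/T}$ equally likely configurations, and $(n,\Psi_1^*)$ takes polynomially many values. For each fixed $\varepsilon>0$, the records shared by fewer than $N^{MK/T-M-n+\Psi_1^*-\varepsilon M}$ configurations therefore have total probability $o(1)$. ∎

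## APPENDIX E: PROOF OF LEMMA 6

Let $X'$ be a rival, and consider a walker that is good in both $X$ and $X'$. By Lemma 4, the steps at which it uses the same link in both configurations form at most $B$ time intervals. Its states agree at no more than $B$ other times. Cut the segments at the ends of these intervals. This gives a skeleton $F$ with $O(M)$ legs that covers all steps. Let $C_0$ consist of the legs inside the intervals, all of which are tied, and define $C$ and $C_1$ as in Theorem 2.

Sum the bound of Theorem 2 over the $N^{o(M)}$ choices of $(F,C,C_0)$ and use (3). The number of rivals with $\Psi_1(C_1)<\Psi_1^*-3M$ is at most

$$N^{MK/T-2M-n+\Psi_1^*+o(M)},$$

which is negligible compared with the bound in Lemma 5. Thus an anchored replica whp satisfies $\Psi_1(C_1)\ge\Psi_1^*-3M$. For $\theta<1$, it follows that

$$(1-\theta)\lambda(C_1)=\Psi_\theta(C_1)-\Psi_1(C_1)\le\Psi_\theta^*-\Psi_1^*+3M.$$

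Since $C_0\subseteq C_1$, the fraction of pairs $(i,k)$ at which the states agree is at most $\lambda(C_1)/(ML)+o(1)$. By Lemma 3, this is at most

$$\frac{\Phi(\theta\tau)-\Phi(\tau)+2\varepsilon_L}{2\tau(1-\theta)}+\frac3{(1-\theta)L}+o(1).$$

Take $\theta$ close to 1 and then $L$ large. ∎

## APPENDIX F: PROOF OF LEMMA 7

Theorem 2 will show that a replica copies true trajectories on a dense skeleton. We must then show that it copies the right walker at the right time.

**Step 1: the skeleton.** Fix small $\eta,\delta>0$. Retain each walker with probability $1-\delta$, independently of everything else, and let $A$ be the retained set. These walkers satisfy (1) with $\tau/(1-\delta)$ in place of $\tau$, and the restriction of $X'$ to $A$ is whp a rival for them. In this appendix, segments and $\Psi_\theta^*$ refer to $A$. Distances between walkers and regularity refer to the meeting graph of all walkers.

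Let $F^*$ be a set of segments that maximizes $\Psi_{1+2\eta}$. Then

$$\eta\lambda(F^*)\ge\Psi^*_{1+2\eta}-\Psi^*_{1+3\eta}.$$

By Lemma 3, whp $\lambda(F^*)\ge(\rho(\tau)-\varepsilon)ML$, if we take $\eta$ small, then $\delta$ small, and then $L$ large. From now on, constants may also depend on $\eta$ and $\delta$.

**Step 2: the replica copies only nearby walkers.** Let $F_R$ be the set of Lemma 1 for $\theta=1+\eta$, computed after deleting the nodes of degree above 4. Put $\Delta=\Psi^*_{1+\eta}-\Psi_{1+\eta}(F_R)\ge0$. On the event of Lemma 3, the expectation of $\Delta$ is $O(M/\sqrt R)+o(M)$.

Apply Theorem 2 to $A$, with $F=F_R$ and $C_0=\emptyset$. The restriction of $X'$ exists, so the exponent is non-negative. Hence the tied legs contain a set $C_1$ with $\Psi_1(C_1)\ge\Psi_1(F_R)-o(M)$. As $\Psi_{1+\eta}(C_1)\le\Psi_{1+\eta}(F_R)+\Delta$, subtraction gives

$$\eta\lambda(F_R\setminus C_1)\le\Delta+o(M).\tag{6}$$

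Say that a step of $X'$ has *source* $w_j$ if its block is copied from $w_j$ and from no other of the $M$ walkers. Two walkers from which the same block is copied are not good in $X$. As in the proof of (ii) in Appendix D.1, only $o(MT)$ steps lie in such blocks. By (6), the expected number of steps of $F_R$ without a source in $A$ is therefore

$$O(MT/\sqrt R)+o(MT).\tag{7}$$

Condition on $\Gamma$, $X$, $X'$ and the random number of Lemma 1. This fixes all sources. Whether a step of $w_i$ lies in $F_R$ depends only on which walkers within some distance $R_1=R_1(R)$ of $w_i$ are retained. Call a source within this distance *near*. Any other source lies outside $A$ with probability $\delta$, independently of whether the step lies in $F_R$. Thus, at the cost of a factor $1+1/\delta$, (7) also bounds the expected number of steps of $F_R$ without a near source.

We transfer this bound to $F^*$ by a stability argument like that of [8, Lemma 2.3]. The optimality of $F^*$, followed by the submodularity of $|V(\cdot)|$, gives

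$$\eta\lambda(F^*\setminus F_R)\le\Psi_{1+\eta}(F^*)-\Psi_{1+\eta}(F^*\cap F_R)\le\Psi_{1+\eta}(F^*\cup F_R)-\Psi_{1+\eta}(F_R)\le\Delta.$$

Hence the expected number of steps of $F^*$ without a near source is also of the order (7).

**Step 3: clean chains.** By optimality, $F^*$ has no node of degree 1 and no component that is a cycle. It therefore splits into *chains*, whose inner nodes have degree 2 and whose ends have degree at least 3. Each chain has fewer than $T$ steps, since otherwise its deletion would increase $\Psi_{1+2\eta}$.

Fix $0<\zeta<1/8$ and let $R_2=R_1+\lceil1/\zeta\rceil+2$. Call a chain *clean* if

- all its segments have length at least $\zeta$;
- all its walkers are $R_2$-regular;
- at most $\zeta T/4$ of its steps have no near source.

The ends of a clean chain have degree at most 4, and there are at most six clean chains adjacent to any chain. By Lemmas 3 and 8 and Step 2, the expected number of steps in chains that are not clean, or that share an end with such a chain, is

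$$O\Big(\zeta+\frac1{\zeta\sqrt R}\Big)MT+o(MT).$$

The skeleton $F^*$ does not depend on $\zeta$ or $R$, so we may take $\zeta$ small and then $R$ large. It remains to prove that $X'=X$, except for $O(b)$ steps per segment, on a clean chain whose adjacent chains are all clean.

**Step 4: the encounter times fix the positions.** Let $u$ and $v$ be the ends of such a chain. Form the trees $\mathcal T\subseteq\mathcal T^+$ of Appendix C.1, with radius $R_2$, around one of its walkers. The chain has fewer than $1/\zeta$ segments. Thus $u\ne v$ by (a), and $\mathcal T$ contains the trajectories of all near sources for the chain and for the segments of $F^*$ at $u$ and $v$. In $X'$, each of these segments has at least $\zeta T$ links, of which at most $\zeta T/4$ lie outside $\mathcal T$. Each therefore lies in $\mathcal T^+$.

On the tree $\mathcal T^+$ there is a height function $h$ that increases by 1 along every link. Since walkers in contact share a state at the same time, we can normalize it so that $h(X_j[k])=k$ for all walkers that form $\mathcal T$.

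At least three of the four segments at $u$ belong to $F^*$. If both incoming segments do, let $k_u=t_u$. Otherwise both outgoing segments do, and we let $k_u$ be the last time of the contact that begins at $u$. Let $z_u$ and $z_u'$ be the common state of the two walkers at time $k_u$, in $X$ and in $X'$ respectively.

In $X'$, the two chosen segments give two paths from $z_u'$, backwards in the first case and forwards in the second. They begin with different links, because $X'$ has the same contacts as $X$. Each path contains a link of $\mathcal T$. Since $\mathcal T$ is a subtree of $\mathcal T^+$, it contains $z_u'$ and both initial links. In the first case, $z_u'$ is therefore the true state of some encounter $u'$ among the walkers that form $\mathcal T$. In the second case, it is the true last state of the contact that begins at some such encounter $u'$. In both cases $0\le h(z_u')-t_{u'}\le b$. Define $k_v$, $z_v$, $z_v'$ and $v'$ in the same way.

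The quantity $h(X_j'[k])-k$ is constant along the chain and the chosen segments. Hence

$$h(z_u')-h(z_v')=k_u-k_v,$$

which implies $|(t_u-t_v)-(t_{u'}-t_{v'})|\le2b$. Condition (c) gives $u'=u$ and $v'=v$, so $z_u'=z_u$ and $z_v'=z_v$.

In both $X$ and $X'$, the chain, extended by at most $b$ steps at each end, now traces a walk from $z_u$ to $z_v$ in the tree $\mathcal T^+$. Either walk backtracks exactly where it runs back and forth along a contact. These stretches have at most $b$ steps in each direction and occur at the same steps in both configurations. After they are removed, both walks are the unique path from $z_u$ to $z_v$. Hence $X'$ and $X$ agree on all remaining steps of the chain. ∎
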